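# Crowdsensing Data Trading based on Statistics Alone: Regret Limits for b-Bit Aggregates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CMAB-HS mechanism of An et al. hires $K$ of $M$ data sellers per round and has logarithmic regret. Its workflow updates seller qualities from aggregated statistics, but its analysis assumes that quality values are observed directly. We study what is possible when the statistics are the only feedback. Sellers report binary facts under the one-coin model with nonnegative qualities, and $2\le K\le M/3$. For each of $n$ facts, the platform sees an adaptively chosen $b$-bit function of the $K$ reports. The benchmark caps the best quality at twice the second best, since regret is otherwise linear. For $n\ge D$, every policy has worst-case regret $\Omega(D^{1/4}n^{3/4})$, where**

$$D=\frac{MK^3\ln(M/K)}{b}+\frac{M^3K^2}{b(bM+K^2)}.$$

**Once $n$ exceeds an explicit polynomial threshold, a mechanism attains this bound within a factor $O((\log 2b)^{1/4})$. For statistics of constant length, this determines the minimax regret up to constants. It has three regimes, and in the middle one it does not depend on $K$.**

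***Index Terms*—Crowdsensing data trading, Combinatorial multi-armed bandits, Information constraints, Minimax regret**

## I. Introduction

In Crowdsensing Data Trading (CDT), a platform hires sellers to sense some Points of Interest (PoIs) and sells statistics of their reports to a consumer. An et al. [1] designed the CMAB-HS mechanism for sellers of unknown quality. It selects $K$ of $M$ sellers by upper confidence bounds and prices their work through a three-stage Stackelberg game. Over $N$ rounds with $L$ PoIs, its regret is $O(MK^3\ln(NKL))$, with a gap-dependent constant.

The workflow in [1, Sec. II-A] updates the qualities from the statistics. The estimator in [1, Eq. (18)], however, reads a quality value for every selected seller at every PoI. A statistic contains no such values, because it merges the reports and the truth is unknown. We ask how small the regret can be when the platform learns from statistics alone, even if it may design them freely.

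There are two challenges. First, a good seller is recognizable only through agreement with other good sellers, so the speed of learning depends on what has already been learned. Second, a lower bound must cover every aggregation rule, including nonlinear rules chosen in response to earlier outcomes.

Example: A consumer wants to know which roads are congested. The hired drivers answer yes or no, and secure aggregation releases a few bits per road. Nobody inspects the roads, so the platform must choose its next drivers from these bits.

Our contributions are as follows. They concern the binary model and capped benchmark of Sec. II, with $2\le K\le M/3$ and $n=NL$.

1) We prove the lower bound $\Omega(D^{1/4}n^{3/4})$ for $n\ge D$, against all adaptive $b$-bit statistics.
2) We give a mechanism that matches it within $O((\log 2b)^{1/4})$ for polynomially long horizons.
3) For those horizons, we obtain the minimax regret up to constants when $b$ is bounded, when $K\ge\min(M/b,M^{2/3})$, and when $b=K\ge\ln^2M$. The logarithms in these rates are necessary.

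Sec. II gives the model, Sec. III the mechanism, and Sec. IV the regret bounds. Sec. V evaluates the bounds, Sec. VI discusses earlier work, and Sec. VII concludes.

## II. System Model and Problem

### A. System Overview

Throughout, $2\le K\le M/3$ and $1\le b\le K$. The symbols $O,\lesssim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

**Definition 1 (Seller, Report, and Sample).** Seller $i\in[M]$ has an unknown quality $q_i\in[0,1]$. A *sample* is one PoI in one round, so there are $n=NL$ samples. Each has an independent uniform truth $Y\in\{\pm1\}$. Given $Y$, the selected sellers independently report $X_i\in\{\pm1\}$ with $\mathbb P(X_i=Y)=(1+q_i)/2$. This is the one-coin model [2], [3].

**Definition 2 (Statistic and Policy).** Before round $t$, a policy chooses a set $S_t$ of $K$ sellers and, for each PoI, a function $f:\{\pm1\}^{S_t}\to\{0,1\}^b$. It may use past observations and random coins. It observes only the values $f(X)$.

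The vote count takes $\lceil\log_2(K+1)\rceil$ bits, and $b=K$ reveals the raw reports. In [1], prices and sensing times are computed from the platform's estimates and known parameters. They add no information, so we leave the pricing game aside.

### B. Formulation of Seller Selection

Write $q(U)=\sum_{i\in U}q_i$. If the qualities in $U$ are $r_1\ge r_2\ge\cdots$ and $2\le u\le|U|$, let

$$T_u(U)=r_1+\dots+r_u,\qquad V_u(U)=\min(r_1,2r_2)+r_2+\dots+r_u.$$

**Definition 3 (Regret).** With $V=V_K([M])$, the regret is $Reg=L\sum_{t=1}^N\mathbb E[V-q(S_t)]$. The minimax regret $Reg^*$ is the infimum over policies of its supremum over $q\in[0,1]^M$.

Remark. This is the top-$K$ regret of [1] whenever the best quality is at most twice the second best. Some cap is needed. If one seller has quality 1 and the rest have quality 0, all reports are independent fair coins, and the uncapped worst-case regret is at least $2n/3$. Prior-free auctions discount a lone high bidder for a similar reason [4].

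Our bounds use $\lambda=\log_2(2b)$ and

$$D_1=\frac{MK^3\ln(M/K)}b,\quad D_2=\frac{M^3K^2}{b(bM+K^2)},\quad D=D_1+D_2,\quad \bar D=D_1+\lambda D_2.$$

For a set $A$, define

$$F(A)=\sum_{i\ne j\in A}q_iq_j,\qquad g(A)=\min\Big(1,\frac{q(A)}{\sqrt{|A|}}\Big),\qquad \psi(A)=\min\Big(1,\frac{F(A)}{|A|}\Big),$$

where the sum is over ordered pairs.

**Lemma 4.**

- *(a) If $A\subseteq U$ and $|A|\ge u$, then $V_u(U)-V_u(A)\le3(T_u(U)-T_u(A))$.*
- *(b) If $S$ is a $K$-set disjoint from $A$, then $T_K([M])-T_K(A\cup S)\le T_K([M]\setminus A)-T_K(S)$.*
- *(c) $V_u(A)^2/3\le F(A)\le q(A)^2\le F(A)+|A|$. In particular, $\psi(A)\le g(A)^2$.*

*Proof.* Passing to a subset lowers the $i$-th largest quality by some $\Delta_i\ge0$. It lowers $\min(r_1,2r_2)$ by at most $\Delta_1+2\Delta_2$, which gives (a). For (b), replace the optimal sellers outside $A$ by equally many best sellers of $S$. For (c), note that $F(A)\ge q(A)(q(A)-r_1)$, that $V_u(A)\le q(A)$, and that $V_u(A)\le3(q(A)-r_1)$. Finally, $q(A)^2-F(A)=\sum_{i\in A} q_i^2$. □

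## III. The Seller Selection Mechanism

The mechanism uses the majority vote of a set of sellers as a noisy substitute for the truth. It scores other sellers against this vote, forms a stronger set, and repeats. Put $h=\lfloor K/2\rfloor\ge K/3$. A step that needs fewer than $K$ sellers hires arbitrary extra ones and ignores their reports.

We use two standard facts. Call $Z$ $\sigma$-sub-Gaussian if $\mathbb Ee^{sZ}\le e^{s^2\sigma^2/2}$ for all $s$. Jensen's inequality then gives, for every event $G$,

$$\mathbb E\big[|Z|\,\big|\,G\big]\le\sigma\sqrt{2\ln(2/\mathbb P(G))}.\tag{1}$$

Next, suppose a $\pm1$ bit is averaged over $t$ samples, with the sellers that define it redrawn independently each round. If its mean given those sellers ranges over an interval of length $\mu$, two applications of Hoeffding's lemma show that the error is sub-Gaussian with

$$\sigma^2=(1+L\mu^2)/t.\tag{2}$$

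We always have $t\gtrsim L$, so rounding up to whole rounds costs a constant factor.

### A. Majority Votes

Let $\mathrm{Maj}(A)$ be the majority report of $A$, with ties broken by a fresh coin. Put $a(A)=\mathbb E[Y\,\mathrm{Maj}(A)]$.

**Lemma 5.** *We have $a(A)\asymp g(A)$. Hence, if $q(A)>0$, $A'\subseteq A$ and $|A'|\ge|A|/9$, then*

$$g(A)\,q(A')/q(A)\lesssim a(A')\lesssim g(A).\tag{3}$$

*Proof.* Let $u=|A|$ and $Q=q(A)$. Seller $i$ can be viewed as copying $Y$ with probability $q_i$ and tossing a coin otherwise. Let $J$ count the copiers.

Given $J=j$, the mean of $Y\mathrm{Maj}(A)$ is $\mathbb P(-j<Z\le j)$, where $Z$ is a sum of $u-j$ fair signs. This is the mass of the $j$ likeliest values of $Z$. Every value has mass $O((u-j+1)^{-1/2})$, and by Chebyshev's inequality $O(\sqrt{u-j+1})$ values carry half the mass. The probability is therefore of order $\min(1,j/\sqrt{u-j+1})\asymp\min(1,j/\sqrt u)$.

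Jensen's inequality now gives $a(A)\lesssim g(A)$. For the converse, $J$ is stochastically increasing in the qualities, so we may assume $Q\le\sqrt u$. From $\min(1,y)\ge y-y^2/4$ and $\mathbb EJ^2\le Q+Q^2$ we get $\mathbb E\min(1,J/\sqrt u)\ge Q/(2\sqrt u)$.

Finally, $g(A)q(A')/q(A)\le g(A')\le3g(A)$, which gives (3). □

**Lemma 6.** *There is a constant $c_1\in(0,1)$ with the following property. For $2\le|A|\le3K$, $\gamma\le L^{-1/2}$ and $\delta\le1/2$, a procedure $\mathrm{Test}(A,\gamma,\delta)$ uses $O(\gamma^{-4}\ln(1/\delta))$ one-bit samples. With probability at least $1-\delta$, it accepts if $\psi(A)\ge\gamma^2$ and rejects if $g(A)<c_1\gamma$.*

*Proof.* Each round, draw disjoint random subsets $A',A''\subset A$ of size $\min(h,\lfloor|A|/2\rfloor)\ge|A|/9$. Observe $\mathrm{Maj}(A')\mathrm{Maj}(A'')$.

Its conditional mean $a(A')a(A'')$ lies in $[0,C\psi(A)]$, because $q(A')q(A'')\le F(A)$. Also $\mathbb E[q(A')q(A'')]\ge F(A)/81$. By (3) and Lemma 4(c), its overall mean is at least a constant times $F(A)/\max(|A|,q(A)^2)$, hence at least $c\psi(A)$.

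Accept when the average exceeds $c\gamma^2/2$, and choose $c_1$ with $Cc_1^2\le c/4$. In both cases of the lemma, the mean is on the correct side of the threshold by $\Omega(\max(\gamma^2,\psi(A)))$. Apply (2) with $L\le\gamma^{-4}$. □

### B. Selection Against a Reference

The *shortfall* of a selection is the amount by which it lowers the sum of the $u$ largest candidate values. The next lemma adapts median elimination [5], [6].

**Lemma 7.** *Consider $P\ge u\ge1$ candidates.*

- *(a) Suppose their estimates have $\sigma$-sub-Gaussian errors, with arbitrary dependence. Keeping the $P'\ge u$ highest estimates has expected shortfall at most $3u\sigma\sqrt{\ln(2P/P')}$.*
- *(b) Suppose that, for every $\sigma\le\alpha$, any $\beta$ candidates can be estimated together with such errors from $O(\tau/\sigma^2)$ fresh samples. Then $O\big((P/\beta+\ln(2+\beta/u))\,\tau/\alpha^2\big)$ samples select $u$ candidates with expected shortfall at most $u\alpha$.*

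*Proof.* (a) Suppose $d$ of the best $u$ candidates are dropped. Replace them by $d$ random members of the $P'-u+d$ other kept candidates. Each of these is used with probability at most $u/P'$, and its estimate is no lower than that of the candidate it replaces. Writing $e_i$ for the errors, the shortfall is at most

$$\sum_{i\text{ among the best }u}|e_i|+\frac u{P'}\sum_{j\text{ kept}}|e_j|.$$

The first term has mean at most $u\sigma$. For the second, apply (1) to the error of a uniformly random candidate and the event that it is kept.

(b) While more than $2\max(u,\beta)$ candidates remain, keep the better half, rounded up, using $\sigma=\alpha/(20j^2)$ in phase $j$. The expected shortfalls sum to at most $u\alpha/2$. The costs sum to $O(P\tau/(\beta\alpha^2))$, since the population shrinks geometrically. From the remaining $P_0$ candidates keep $u$, using $\sigma=\alpha/(6\sqrt{\ln(2P_0/u)})$. □

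We apply this to a reference set $A$ with $|A|\le3K$ and $g(A)\ge\gamma$, where $\gamma\le L^{-1/2}$, and to candidates $U$ disjoint from $A$. Each round, draw a random $A'\subseteq A$ of size $\min(h,|A|)$. Observe $X_i\mathrm{Maj}(A')$ for $\beta=\min(b,h)\asymp b$ candidates $i$.

The means are $q_i\,\mathbb Ea(A')$. The common factor has order $g(A)$ by (3), and it does not affect rankings. By (2), Lemma 7(b) applies to the qualities with $\tau=\gamma^{-2}$. We call this procedure $\mathrm{Select}(A,\gamma,U,u,\alpha)$. Its number of samples is

$$O\Big(\frac{|U|/b+\ln(2+b/u)}{\gamma^2\alpha^2}\Big).\tag{4}$$

### C. Recruiting a Strong Reference

Fix a guess $v\le L^{-1/2}$ of $V$. For every power of two $k\in[2,K]$, put

$$\eta_k=\frac v{32K}\Big(\frac Kk\Big)^{7/8}.$$

If $V\ge v$, then for some $k$ at least $k$ sellers have quality at least $\eta_k$. Otherwise, grouping the ranks dyadically would give $V\le2\sum_kk\eta_k\le v/(16(1-2^{-1/8}))<v$.

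**Lemma 8.** *A procedure $\mathrm{Recruit}(v,k)$ always uses $O(\bar Dv^{-4}\sqrt{k/K})$ samples. It returns either nothing or a set $R$ with $K\le|R|\le2K$. If $V\ge v$ and $k$ sellers have quality at least $\eta_k$, then with probability at least $1/4$ it returns a set with $\psi(R)\ge v^2/(25K)$.*

*Proof.* Write $\eta=\eta_k$, $\pi=k/M$, $m=\pi K$, and

$$H(\pi)=\frac{\ln(1/\pi)}{\pi b}+\frac\lambda{\pi^2b(b+\pi K)}.$$

Fix $k$ sellers of quality at least $\eta$ and call them *good*. Call $A$ a *panel* if $g(A)\ge c_1\eta\sqrt{|A|}/4$. Every threshold $\gamma$ used below is at most $k\eta\le L^{-1/2}$.

A *$u$-pool* of a set is a random subset of size $\lceil32u/\pi\rceil$, or the whole set if that is smaller. If the set has at least $\max(u,k/2)$ good sellers, Chebyshev's inequality shows that the pool has at least $u$ of them with probability at least $7/8$.

*Step 1: Start.* There are three cases.

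(i) $m>16b$. Take a random $K$-set $A$. With probability at least $3/4$, it has between $m/2$ and $3m/2\le k/2$ good sellers. Then $g(A)\ge\eta\sqrt{\pi m}/2$. Put $u_0=\max(2,\lceil\pi m\rceil)\le k/2$.

(ii) $m\le16b$ and $\pi b\ge16$. Observe the raw reports of one random $b$-set. With probability at least $3/4$ it has at least $u_0=\lfloor\pi b/2\rfloor$ good sellers. Using the same samples, run $\mathrm{Test}(A,\eta\sqrt{u_0}/4,\delta)$ on all its $u_0$-subsets, with $1/\delta=8\binom b{u_0}$, and keep an accepted one. This is the exhaustive search familiar from sparse principal component detection [7]. It finds a panel with probability at least $1/2$ and costs $O(\ln(1/\pi)/(\pi b\eta^4))$.

(iii) $m\le16b$ and $\pi b<16$. Take a 2-pool of $[M]$ and treat its pairs as candidates with values $q_iq_j$. One statistic can reveal all products $X_iX_j$ within $\max(2,b)$ sellers, and $O((\pi b)^{-2})$ such groups cover the pairs. Sample each group $C\lambda/\eta^4$ times and keep the best $b^{-2}$ fraction of the pairs, rounded up. Then apply Lemma 7(b) with $u=\beta=\tau=1$ and $\alpha=\eta^2/16$.

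For large $C$, the total expected shortfall is at most $\eta^2/8$. With probability at least $1/2$ we therefore obtain a pair with $q_iq_j\ge\eta^2/2$, which is a panel of size $u_0=2$. The cost is $O(\lambda/(\pi^2b^2\eta^4))$.

In all three cases, $u_0\gtrsim\max(\pi b,\pi m)$ and the cost is $O(H(\pi)/\eta^4)$.

*Step 2: Growth.* A stage of size $u\le k/2$ starts from a reference $A$ with $g(A)\ge\gamma$ that omits at least $k/2$ good sellers. It repeats the following attempt until the test accepts:

- Draw a $u$-pool $U$ of $[M]\setminus A$.
- Compute $A'=\mathrm{Select}(A,\gamma,U,u,\eta/24)$.
- Run $\mathrm{Test}(A',\eta\sqrt u/4,1/(16u))$.

The shortfall is at most $u\eta/6$ with probability at least $3/4$. If so, and if $U$ has $u$ good sellers, Lemma 4 gives $V_u(A')\ge u\eta/2$ and $\psi(A')\ge u\eta^2/16$. Thus an attempt is accepted with probability at least $1/2$. The accepted set fails to be a panel with probability at most $1/(8u)$.

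In case (i), first run a stage of size $u_0$. Then, in all cases, while the current panel has $|A|\le k/4$, replace it through a stage of size $2|A|$. The total probability of accepting a non-panel is at most $1/8$.

Since $u\gtrsim\pi b$, (4) bounds the cost of an attempt by a constant times

$$\frac{u/(\pi b)+\ln(1/\pi)}{\gamma^2\eta^2}+\frac1{u\eta^4}.$$

For the first stage of case (i), we have $\gamma^2\asymp\pi m\eta^2$, $u_0\le2+\pi m$ and $m>b$. Its cost per attempt is therefore $O(H(\pi)/\eta^4)$.

For the other stages, $\gamma^2\asymp u\eta^2$, so an attempt costs $O\big((1/(\pi b)+\ln(1/\pi)/u)/\eta^4\big)$. There are $O(\ln(1/\pi))$ stages, because $k/u_0\lesssim\pi^{-2}$.

Hence the expected cost until completion or the first wrong acceptance is $O(H(\pi)/\eta^4)$. Abort at eight times this bound. After a successful start, we obtain a panel with $k/4<|A|\le k$ with probability at least $3/4$.

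*Step 3: Enlargement.* Using this panel, select $K$ sellers from $[M]\setminus A$ with $\alpha=v/(24K)$. Return their union $R$ with $A$. With probability at least $3/4$ the shortfall is at most $v/6$. Lemma 4 then gives $V_K(R)\ge v/2$ and $\psi(R)\ge v^2/(24K)$. The overall success probability is at least $\frac12\cdot\frac34\cdot\frac34>\frac14$.

Step 3 costs $O(MK^2/(bk\eta^2v^2))=O(D_1v^{-4}(k/K)^{3/4})$. For Steps 1 and 2, note that $H(k/M)\le(K/k)^3H(K/M)$ and $K^4H(K/M)=\bar D$. Thus $H(\pi)/\eta^4\lesssim\bar Dv^{-4}\sqrt{k/K}$. □

### D. The Final Selection

The members of the reference must themselves be compared with the other sellers.

**Lemma 9.** *Let $\varepsilon\le v\le L^{-1/2}$, $K\le|R|\le2K$ and $g(R)\ge c_1v/(5\sqrt K)$. A procedure $\mathrm{Finish}(R,v,\varepsilon)$ uses $O(D_1/(v^2\varepsilon^2))$ samples and returns a $K$-set $S$ with $\mathbb E(V-q(S))_+\lesssim\varepsilon$.*

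*Proof.* With reference $R$, select $K$ sellers outside $R$ using $\alpha=\varepsilon/K$. Let $U$ be their union with $R$. By Lemma 4, $\mathbb E[V-V_K(U)]\le3\varepsilon$. Also $g(U)\gtrsim v/\sqrt K$.

In one pass, partition $U$ at random into $O(K/b)$ batches of size at most $\min(b,h)$. For each batch, draw a random $h$-set $A$ from the rest of $U$, and observe $X_i\mathrm{Maj}(A)$ for its members $i$ during one round. Make $\lceil K^3/(Lv^2\varepsilon^2)\rceil$ passes and return the $K$ sellers with the highest averages. Together with (4), this gives the stated cost.

For seller $i$, the set $A$ is uniform among the $h$-subsets of $U\setminus\{i\}$. The function $a(A)$ is symmetric and affine in each quality. So the mean scores of two sellers have the form

$$y_i=q_i(\kappa+\kappa'q_j),\qquad y_j=q_j(\kappa+\kappa'q_i),$$

where $\kappa,\kappa'$ depend only on the other qualities. Hence $y_i-y_j=\kappa(q_i-q_j)$. Setting $q_j=0$ and using (3) gives $\kappa\gtrsim\min(1,W/\sqrt K)$, where $W=q(U)-q_i-q_j$.

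Let $r_2$ be the second largest quality in $U$. Take $i$ among the best $K$ of $U$ and $j$ outside them, and put $d=\min(q_i,2r_2)-q_j$. Since $W\ge r_2\ge q_j$,

$$0\le d\le\min(q_i-q_j,2W),\qquad q(U)\le(q_i-q_j)+3W.$$

Therefore $q(U)d\le5W(q_i-q_j)$, and so $y_i-y_j\gtrsim g(U)d$.

Match each omitted top seller with a wrongly chosen one. This gives $V_K(U)-q(S)\lesssim\sum_{i\in U}|e_i|/g(U)$, where $e_i$ are the score errors. By (2) and (3),

$$\mathbb Ee_i^2/g(U)^2\lesssim(K/v^2+L)\,v^2\varepsilon^2/K^3\lesssim\varepsilon^2/K^2.$$

Summing over at most $3K$ sellers proves the claim. □

### E. The Detailed Algorithm

Algorithm 1 tries decreasing guesses of $V$. It stops whenever the horizon ends.

**Algorithm 1: Selection from $b$-bit statistics**

1. Set $\varepsilon=(\bar D/n)^{1/4}$ and $v_j=2^j\varepsilon$. Let $J$ be the largest integer with $v_J\le L^{-1/2}$.
2. For $j=J,J-1,\dots,0$, repeat Step 3 a total of $5(j+1)$ times.
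3. For every power of two $k\in[2,K]$, run $\mathrm{Recruit}(v_j,k)$. If it returns $R$, run $\mathrm{Test}(R,\,v_j/(5\sqrt K),\,8^{-j}/(2K))$.
4. At the first acceptance in Step 3, leave all loops, run $\mathrm{Finish}(R,v_j,\varepsilon)$, and hire its output in all remaining rounds. If nothing is accepted, hire arbitrary sellers.

### F. An Illustrative Example

Let $b=1$ and $\pi=K/M$. Suppose that $K$ sellers have a small quality $\theta$ and the rest have quality 0. Finding a good pair by testing pairs takes about $\pi^{-2}\theta^{-4}$ samples. When $\pi K$ is large, the majority of a random $K$-set has correlation about $\pi\theta\sqrt K$ with the truth. Testing sellers against it finds a good one in about $(\pi^3K\theta^4)^{-1}$ samples. Each later doubling of the panel takes about $(\pi\theta^4)^{-1}$ samples. These three costs produce the three regimes in Sec. V.

## IV. Performance Analysis

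### A. Online Performance of the Mechanism

**Theorem 10.** *If $n\ge(KL)^4\bar D$, Algorithm 1 has regret $O(\bar D^{1/4}n^{3/4})$ for every $q\in[0,1]^M$.*

*Proof.* We have $\varepsilon\le1/(KL)$, and we must show $Reg\lesssim n\varepsilon$. Each sample loses at most $V$, so assume $V\ge\varepsilon$.

By Lemmas 6 and 8 and $\bar D\ge K^3$, level $j$ uses $O((j+1)^2\bar D/v_j^4)=O(4^{-j}n)$ samples. Finishing at that level also uses $O(4^{-j}n)$ samples.

Let $j^*$ be the largest $j\le J$ with $v_j\le V$. If level $j^*$ is reached, all its runs with the right $k$ fail with probability at most $(3/4)^{5(j^*+1)}\le4^{-j^*}$. The tests of Step 3 at levels $j\ge j^*$ err with total probability $O(4^{-j^*})$.

Outside these events, Finish is called at a level $j\ge j^*$ on a set that satisfies the hypothesis of Lemma 9. Hence

$$Reg\lesssim nV4^{-j^*}+n\varepsilon.$$

If $j^*<J$, then $V\le2^{j^*+1}\varepsilon$. If $j^*=J$, then $V4^{-J}\le4KL\varepsilon^2\le4\varepsilon$. □

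### B. Lower Bound for Arbitrary Statistics

We first bound how much a statistic retains about pairwise agreement. Let $x$ be uniform on $\{\pm1\}^K$. For a $b$-bit statistic $f$, define the random matrix

$$\Phi=\mathbb E[xx^\top-I\mid f(x)].$$

**Lemma 11 (Bonami inequality [8, Ch. 9]).** *A polynomial $G(x)$ of degree at most two satisfies $\|G\|_p\le(p-1)\|G\|_2$ for all $p\ge2$.*

**Lemma 12.** *We have $\mathbb E\|\Phi\|_F^2\lesssim b^2$. For every fixed vector $w$, we have $\mathbb E\|\Phi w\|^2\lesssim b\|w\|^2$.*

*Proof.* The first claim is the usual level-two argument [8]. On a cell of $f$ with probability $\alpha$, the norm $\|\Phi\|_F$ is the conditional mean of a quadratic polynomial of $L^2$ norm $\sqrt2$. Hölder's inequality and Lemma 11 with $p=2+\ln(1/\alpha)$ bound it by $e\sqrt2(1+\ln(1/\alpha))$. The cells with $\alpha<2^{-b}e^{-s}$ have total probability at most $e^{-s}$. Integrating over $s$ gives the claim.

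For the second claim, let $\|w\|=1$ and $W=\langle w,x\rangle$. Then $\Phi w=\mathbb E[xW\mid f]-w$. Refine the cells by $j=\lfloor|W|\rfloor$, which can only increase $\mathbb E\|\mathbb E[xW\mid\text{cell}]\|^2$.

On a refined cell of probability $\alpha$, apply (1) to $\langle z,x\rangle$ for unit vectors $z$. This gives $\|\mathbb E[xW\mid\text{cell}]\|\le(j+1)\sqrt{2\ln(2/\alpha)}$. Level $j$ has at most $2^b$ cells and probability $p_j\le2e^{-j^2/2}$. By concavity, the mean square is at most $\sum_j2(j+1)^2p_j\ln(2^{b+1}/p_j)\lesssim b$. □

**Theorem 13.** *Let $\theta\le1/(2K)$ and $n(K\theta)^4\le cD$, for a small absolute constant $c$. Every policy has regret at least $nK\theta/12$ on some $q\in\{0,\theta\}^M$ with at least $K$ nonzero entries. Consequently, $Reg^*\gtrsim D^{1/4}n^{3/4}$ for all $n\ge D$.*

*Proof.* We allow the policy to adapt after every sample, and now index samples by $t\le n$. Put $\pi=K/M\le1/3$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi)$, and set $q=\theta\xi$ and $u_t=\sum_{i\in S_t}\xi_i$. It suffices to prove, for deterministic policies, that

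$$\mathbb Eu_t\le0.41K\quad\text{for all }t\le n.\tag{5}$$

Indeed, an integer mean of a binomial law is a median [9], so $G=\{\sum_i\xi_i\ge K\}$ has probability at least $1/2$. On $G$ we have $V=K\theta$. Thus (5) gives $\mathbb E[Reg\cdot\mathbf 1_G]\ge0.09\,nK\theta$. The last claim of the theorem follows by taking $K\theta=(cD/n)^{1/4}$.

Relative to the uniform law, the reports of $S$ have density

$$p_q(x)=\sum_{T\subseteq S,\ |T|\text{ even}}\ \prod_{i\in T}q_ix_i.$$

For qualities in $[0,\theta]$, we have $|p_q-1|\le\cosh(K\theta)-1<1/2$. Since KL divergence is at most $\chi^2$ divergence, the divergence between the laws of $f$ under $q$ and $q'$ is at most

$$2\,\big\|\mathbb E[p_q-p_{q'}\mid f]\big\|_2^2.\tag{6}$$

Here the norm and the conditional expectation use the uniform law. We prove (5) in two cases, one of which must hold.

*Case 1: $n(K\theta)^4\le2cD_2$.* Compare with the instance $q^*$ in which every quality is $\pi\theta$. Then $p_{q^*}=\mathbb E_\xi p_{\theta\xi}$.

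The quadratic part of $\mathbb E[p_{\theta\xi}\mid f]$ is $\theta^2\sum_{i<j}\Phi_{ij}\xi_i\xi_j$. Expanding in the centered variables $\xi_i-\pi$ bounds its variance over $\xi$ by

$$\theta^4\big(\pi^3\|\Phi\mathbf 1\|^2+\pi^2\|\Phi\|_F^2\big).$$

The terms of $p_{\theta\xi}$ of degree at least four have expected squared norm at most $\sum_{j\ge4}\binom Kj(\pi\theta^2)^j\le\pi^4\theta^4$. Conditioning on $f$ does not increase this norm.

The choices made under $q^*$ do not depend on $\xi$. The chain rule, (6) and Lemma 12 therefore give

$$\mathbb E_\xi\,\mathrm{KL}(\mathbb P_{q^*}\|\mathbb P_{\theta\xi})\lesssim n\theta^4\pi^2b(b+\pi K)=n(K\theta)^4/D_2.$$

For small $c$, Pinsker's inequality bounds the mean total variation distance by $0.05$. Hence $\mathbb Eu_t\le\pi K+0.05K$, which proves (5).

*Case 2: $n(K\theta)^4\le2cD_1$.* We show that $\mathbb Eu_t$ grows at most exponentially. Let $\mathbb P^{i,a}_t$ be the joint law of $\xi_{-i}$ and the first $t$ observations, given $\xi_i=a$. Put

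$$I_t=\sum_i\mathrm{KL}(\mathbb P_t^{i,0}\|\mathbb P_t^{i,1}).$$

Fix $S,f,\xi$, and let $u=\sum_{i\in S}\xi_i$. Changing $\xi_i$ from 0 to 1 has no effect on the density if $i\notin S$. If $i\in S$, it adds $\theta^2x_i\langle\xi_S,x\rangle$ and a remainder of squared norm at most $u^3\theta^8$. Given $f$, the first term has conditional mean $\theta^2(\Phi\xi_S)_i$.

By (6) and Lemma 12, these one-sample divergences sum over $i$ to $O(bu\theta^4+Ku^3\theta^8)=O(bu\theta^4)$. Since $\mathbb P(\xi_i=0)\ge2/3$, the chain rule yields

$$I_t\le Ky_t,\qquad y_t:=Cb\theta^4\sum_{s\le t}\mathbb Eu_s/K.$$

Let $N_a=\sum_i\mathbb P_t^{i,a}(i\in S_{t+1})$. Then $\mathbb Eu_{t+1}=\pi N_1$ and $\pi N_1+(1-\pi)N_0=K$, so $\min(N_0,N_1)\le K$.

For any event $E$, the Hellinger bound gives $(\sqrt{\mathbb P(E)}-\sqrt{\mathbb P'(E)})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$. The triangle inequality in $\mathbb R^M$ then gives $\sqrt{N_1}\le\sqrt{N_0}+\sqrt{I_t}$. Consequently,

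$$\mathbb Eu_{t+1}/K\le\pi(1+\sqrt{y_t})^2\le1.1\,\pi(1+10y_t).$$

So $1+10y_t$ grows by a factor of at most $1+11C\pi b\theta^4$ per sample. For small $c$, the case assumption gives $11C\pi b\theta^4n\le0.1\ln(1/\pi)$. Therefore $\mathbb Eu_t/K\le1.1\,\pi^{0.9}<0.41$. □

### C. A Sharper Bound for Raw Reports

The factor $\lambda$ in the upper bound cannot be removed in general.

**Theorem 14.** *If $b=K\ge\ln^2M$, then Theorem 13 holds with $\bar D$ in place of $D$.*

*Proof.* Here $\bar D\asymp D_1+M^2\ln K$. If $K$ is bounded or $K^2>M$, then $\bar D\lesssim D$. So assume that $K$ is large and $\pi\le1/K$. It suffices to prove (5) when $n(K\theta)^4\le cM^2\ln K$.

Let $E=\{i:\xi_i=1\}$, $w_t=\binom{u_t}2$, $B=K^{1/8}$ and $s=(\ln K)/32$. Below, $T$ ranges over nonempty sets of even size. For $y\le\theta$,

$$\sum_{T\subseteq E\cap S_t}y^{|T|}\le2w_ty^2.\tag{7}$$

Call time $t$ *live* for $E$ if $\theta^4\sum_{r\le t}w_r\le s$ and $\Lambda_r\le B$ for all $r<t$. Here $\Lambda_t$ is the product of the densities $p_{\theta\xi}(X_r)$ over live times $r\le t$. Liveness is determined before the sample is drawn, and $\Lambda_t\le2B$.

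Let $\mathbb P_0$ be the law of the reports when $q=0$. Define $\mathbb Q$ by drawing $E$ from the prior and then using density $\Lambda_n$ with respect to $\mathbb P_0$. It agrees with the true law on the event that all times are live. Hence

$$\mathbb Eu_t\le2B\pi K+K\,\mathbb Q(\text{some time is not live}).\tag{8}$$

By (7), $\Lambda_t\exp(-2\theta^4\sum_{\text{live }r\le t}w_r)$ is a $\mathbb Q$-supermartingale. The maximal inequality gives $\mathbb Q(\max_t\Lambda_t>B)\le e^{2s}/B=K^{-1/16}$.

It remains to control $\sum_tw_t$. For a fixed $K$-set $S$, let $\nu$ be the law of $E$ after adding a uniformly random pair from $S$. Every $T$ contains a pair, so

$$\nu(T\subseteq E)\le\binom K2^{-1}+\frac{4\pi}K+\pi^2\le\frac9{K^2}.$$

The process $G_t(S)=\mathbb E_{E\sim\nu}\Lambda_t$ is a $\mathbb P_0$-martingale starting at 1. Its increment is $\sum_{T\subseteq S_t}\theta^{|T|}a_T\prod_{i\in T}X_{t,i}$, where

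$$a_T=\mathbb E_\nu\big[\Lambda_{t-1}\mathbf 1\{t\text{ live},\ T\subseteq E\}\big]\le9B/K^2.$$

The increments are thus at most $d=3B/K^2$ in absolute value. Bounding one factor of $a_T^2$ by $9B/K^2$ and using (7), the total conditional variance is at most $\sigma^2=18B^2s/K^2$.

Freedman's inequality [10] bounds the probability that such a martingale rises by 1 by $\exp(-1/(2\sigma^2+2d/3))$. Since $\ln M\le\sqrt K$ and $K$ is large,

$$\mathbb P_0(G_t(S)\ge2)\le e^{-K^2/(38B^2s)}\le M^{-2K}.$$

A union bound over $S$, together with $G_t\le2B$, gives $\mathbb E_0\max_SG_t(S)\le3$. Therefore

$$\mathbb E_{\mathbb Q}w_t=\binom K2\pi^2\,\mathbb E_0G_{t-1}(S_t)\le\frac{3K^4}{2M^2}.$$

By Markov's inequality, $\mathbb Q(\theta^4\sum_tw_t>s)\le48c$. Now (8) gives $\mathbb Eu_t\le2K^{1/8}+K^{15/16}+48cK\le0.41K$. □

## V. Evaluation of the Bounds

Let $n\ge(KL)^4\bar D$. The upper and lower bounds always differ by at most $O(\lambda^{1/4})$. They agree up to constants when $K\ge\min(M/b,M^{2/3})$. To see this, put $\pi=K/M$ and $y=\pi(b+\pi K)\ge1$. Then $b\le y/\pi$, so $\lambda D_2/D_1=\lambda/(y\ln(1/\pi))\lesssim1$. Table I lists the rates for the shortest and longest statistics.

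TABLE I: Minimax regret up to constant factors

| Statistic | Group size | $Reg^*/n^{3/4}$ |
|---|---|---|
| $b=O(1)$ | $K\le\sqrt M$ | $\sqrt{MK}$ |
| $b=O(1)$ | $\sqrt M\le K\le(M^2/\ln M)^{1/3}$ | $M^{3/4}$ |
| $b=O(1)$ | $(M^2/\ln M)^{1/3}\le K\le M/3$ | $(MK^3\ln(M/K))^{1/4}$ |
| $b=K$ | $\ln^2M\le K\le M/3$ | $(M^2\ln K+MK^2\ln(M/K))^{1/4}$ |

Theorem 13 also rules out the gap-dependent guarantee of [1] under this feedback. Fix $K$, $L$ and $\theta\le1/(2K)$, and let $M$ grow. For every $b$ we have $D\gtrsim M^2$. At a horizon of order $M^2$, every policy therefore loses $\Omega(M^2)$ on an instance whose positive gaps are all at least $\theta$. A bound of the form in [1] would give $O(M\ln M)$. Direct observation of quality values is thus essential to that guarantee.

## VI. Related Works

**Bandits with observed qualities:** Multiple-play bandits have logarithmic gap-dependent regret [11]. For $L=1$, their worst-case regret is $O(\sqrt{MKN})$ [12]. The seller selection problem of [1] belongs to this setting.

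**Learning from agreement:** Liu and Liu [13] obtain instance-dependent polylogarithmic regret for labeler selection without ground truth, using exploration rounds that query all labelers. Bonald and Combes [3] give minimax bounds for estimating one-coin qualities from passively collected labels. Sentenac et al. [14] study rank-one pair rewards and compare items against strong references, an idea we also use. Castro et al. [15] study adaptive detection of correlated coordinates, and Case 1 of Theorem 13 uses the same kind of averaged divergence argument. These works observe individual reports, coordinates or pair rewards. Slow initial learning also occurs in bandit phase retrieval [16] and ridge bandits [17]. The differential inequalities in [17] are a precedent for the recursion in Case 2.

**Learning under information constraints:** Shamir [18] and Dagan and Shamir [19] prove memory and communication lower bounds for finding a correlated pair. Bounding the information in $b$ bits through conditional means appears in [20], and coordinatewise Hellinger arguments for interactive protocols appear in [21]. In our problem, the information that a statistic can carry grows with the quality of the sellers already found. To our knowledge, the resulting joint dependence of regret on $M$, $K$ and $b$ has not been published before.

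## VII. Conclusion

We bounded the regret of a CDT platform that learns from $b$-bit statistics of binary one-coin reports. Against the capped benchmark and for polynomially long horizons, the minimax regret grows as $n^{3/4}$. Its coefficient is determined within $O((\log2b)^{1/4})$ for all $2\le K\le M/3$ and $1\le b\le K$, and up to constants in the cases of Sec. V. The remaining logarithmic gap, shorter horizons, and the need for exhaustive search in Lemma 8 are left open.
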